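# Which Bernstein Functions Preserve Final State Observability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when final state observability of a $C_0$-semigroup with a bounded observation operator passes to a subordinated semigroup, assuming neither an uncertainty principle nor a dissipation estimate. A Bernstein function preserves observability in finite time for all exponentially stable semigroups on Hilbert spaces if and only if it has positive drift and is injective on the open right half-plane. The same criterion holds on Banach spaces if the Lévy measure has no singular continuous part, but it fails there in general. For Bernstein functions with drift $b>0$ and absolutely continuous Lévy measure which are injective on the closed half-plane, we also find the optimal time: if a bounded semigroup on a Banach space is observable in time $T$, then the subordinated semigroup is observable in every time larger than $T/b$.

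## 1 Introduction

Consider complex Banach spaces $X,Y$, an operator $C\in\mathcal L(X,Y)$, and a bounded $C_0$-semigroup $S$ on $X$ with generator $-A$. They define the observation system
$$\dot x(t)=-Ax(t),\qquad y(t)=Cx(t).$$
An exponent $r\in[1,\infty]$ is fixed throughout. We call $(S,C)$ *(final state) observable in time $T>0$* if, for some $K>0$,
$$\forall x\in X:\quad \|S(T)x\|\le K\,\|CS(\cdot)x\|_{L_r((0,T);Y)},\tag{OBS}$$
and *observable* if this holds for some $T$. For Hilbert spaces and $r=2$, (OBS) is equivalent to null-controllability of the adjoint system [DR77].

Put $\mathbb C_+=\{\operatorname{Re}z>0\}$ and let
$$\varphi(z)=a+bz+\psi(z),\qquad \psi(z)=\int_{(0,\infty)}(1-e^{-z\rho})\,\mu(d\rho)\qquad(z\in\overline{\mathbb C_+})$$
be a Bernstein function, with $a\ge0$, *drift* $b\ge0$ and *Lévy measure* $\mu$, where $\int\min\{1,\rho\}\,\mu(d\rho)<\infty$. Let $\mu_t$ be the measure on $[0,\infty)$ with Laplace transform $e^{-t\varphi}$. The subordinated semigroup $S^\varphi(t)=\int S(\rho)\,\mu_t(d\rho)$ has generator $-\varphi(A)$, see [Phi52, SSV12].

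Gallaun, Meichsner and Seifert [GMS22, Theorem 3.8] prove observability of $(S^\varphi,C)$ from an uncertainty principle and a dissipation estimate for $S$, provided $\varphi$ grows fast enough. Their argument transfers these two sufficient conditions from $S$ to $S^\varphi$. We ask for which $\varphi$ observability itself is transferred:
$$(S,C)\text{ observable}\quad\Longrightarrow\quad(S^\varphi,C)\text{ observable}.\tag{SUB}$$
Our answers are as follows.

1. (SUB) holds for all exponentially stable semigroups on Hilbert spaces if and only if $b>0$ and $\varphi$ is injective on $\mathbb C_+$ (Theorem 3.2).
2. For exponentially stable semigroups on Banach spaces, the criterion is the same if $\mu$ has no singular continuous part. For finite $\mu$ the exact criterion is $b>0$ together with an invertibility condition in the measure algebra, which is strictly stronger than injectivity (Theorem 3.3).
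3. If $\mu$ is absolutely continuous, (SUB) holds for all bounded semigroups on Banach spaces if and only if $b>0$ and $\varphi$ is injective on $\overline{\mathbb C_+}$. Observability in time $T$ then yields observability in every time $T'>T/b$, and this threshold is optimal (Corollary 4.2, Example 4.5).

In particular, replacing $A$ by $A+\theta A^s$, with $\theta>0$ and $s\in(0,1)$, never increases the minimal observation time. Replacing $A$ by $A^s$ can destroy observability for every such $s$.

In finite dimensions the role of injectivity is familiar from the sampling criterion of Kalman, Ho and Narendra [KHN63]. The closest infinite-dimensional results we know, apart from [GMS22], are due to Miller [Mil12] and Duyckaerts and Miller [DM12]. They use resolvent conditions in Hilbert spaces to pass from exact observability of a unitary group to evolutions generated by functions of its generator. Loss of observability for $\varphi(z)=z^s$ with $s\le\frac12$ is known for the heat equation [MZ06, Koe20]. By contrast, holomorphy of a semigroup is preserved by every Bernstein function [GT15]. Our results need no normality, holomorphy or compactness, and no bound on the observability constant.

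Section 2 contains an estimate comparing the outputs of $S$ and $S^\varphi$. Section 3 uses it to characterise (SUB). Section 4 treats the observation time and closes with examples.

## 2 A Comparison Estimate for Subordinated Semigroups

Let $\mathcal M$ be the convolution algebra of finite complex Borel measures on $[0,\infty)$, with the total variation norm. For $\eta\in\mathcal M$ write
$$\hat\eta(z)=\int e^{-z\rho}\,\eta(d\rho),\qquad \eta[S]x=\int S(\rho)x\,\eta(d\rho).$$
The map $\eta\mapsto\eta[S]$ is an algebra homomorphism of norm at most $M$, where $M\ge1$ is a bound for $\|S(t)\|$.

If $b>0$ and $\varphi_1=(\varphi-a)/b$, then $S^\varphi(t)=e^{-at}S^{\varphi_1}(bt)$. We may thus restrict to *normalised* functions, meaning $a=0$ and $b=1$, and we do so in this section. Then $\mu_t=\delta_t*\nu_t$ with $\hat\nu_t=e^{-t\psi}$, and $S^\varphi(t)=S(t)S^\psi(t)$.

For $\sigma>0$ let $n(\sigma)\in\mathcal M$ be the restriction of $\mu$ to $(\sigma,\infty)$. The function $n$ is norm continuous off a countable set, and
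$$\kappa(T):=\int_0^T\|n(\sigma)\|\,d\sigma=\int\min\{\rho,T\}\,\mu(d\rho)<\infty,\qquad \sigma\|n(\sigma)\|\le\kappa(\sigma)\le(1+\sigma)\kappa(1).$$
Write $(F\star G)(\sigma)=\int_0^\sigma F(\sigma-\tau)*G(\tau)\,d\tau$, and likewise for scalar functions. For large $\lambda$ we have $\int_0^\infty e^{-\lambda\sigma}\|n(\sigma)\|\,d\sigma=\psi(\lambda)/\lambda<1$. So the Volterra equation
$$\Lambda(\sigma)+(n\star\Lambda)(\sigma)=-\sigma n(\sigma),\qquad\Lambda(0)=0,\tag{2.1}$$
is solved by its Neumann series, which converges in the norm $\sup_\sigma e^{-\lambda\sigma}\|\cdot\|$. At the point $\sigma$, each term of the series is a measure carried by $[\sigma,\infty)$. Hence
$$\Lambda(\sigma)=\delta_\sigma*L_\sigma\quad\text{with}\quad L_\sigma\in\mathcal M,\quad\|L_\sigma\|=\|\Lambda(\sigma)\|.$$

The next theorem says that the output of $S^\varphi$ controls an output of $S$, up to an error which depends only on the final state.

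**Theorem 2.1.** *Let $\varphi$ be normalised, $S$ bounded, $T>0$ and $x\in X$. Put*
$$v(\sigma)=CS(T-\sigma)S^\psi(T)x+CL_\sigma[S]S^\varphi(T)x\qquad(0<\sigma<T).$$
*Then*
$$\|v\|_{L_r((0,T);Y)}\le c_T\|CS^\varphi(\cdot)x\|_{L_r((0,T);Y)},\qquad c_T=1+\max\Big\{\kappa(T),\ \sup_{\sigma\le T}\|L_\sigma\|\Big\}.$$

We draw the consequences first and postpone the proof.

**Corollary 2.2.** *Let $\varphi$ be normalised and let $(S,C)$ be observable in time $T_0$ with constant $K$.*

*(a) For $T\ge T_0$, $x\in X$ and $w=S(T_0)S^\psi(T)x$,*
$$\|w\|\le Kc_T\|CS^\varphi(\cdot)x\|_{L_r((0,T);Y)}+K\|C\|T_0^{1/r}\operatorname*{ess\,sup}_{\sigma\le T}\|L_\sigma[S]S(T-T_0)w\|.\tag{2.2}$$

*(b) Suppose that $\|S(t)\|\le Me^{-\omega t}$ for $t\ge0$, and that $\|L_\sigma[S]S(1)\|\le ce^{\alpha\sigma}$ for almost all $\sigma>0$, where $0<\alpha<\omega$. Then $(S^\varphi,C)$ is observable.*

*(c) If $q:=\kappa(T_0)\big(1+KM\|C\|T_0^{1/r}\big)<1$, then $(S^\varphi,C)$ is observable in time $T_0$ with constant $K/(1-q)$.*

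*Proof.* (a) Apply (OBS) to $S^\psi(T)x$, and use Theorem 2.1 and $S^\varphi(T)x=S(T-T_0)w$.

(b) For $T\ge T_0+1$ the supremum in (2.2) is at most $cMe^{\alpha T-\omega(T-T_0-1)}\|w\|$. For large $T$ the last term is therefore absorbed by the left side. Finally, $\|S^\varphi(T)x\|\le M\|w\|$.

(c) With $\kappa=\kappa(T_0)<1$, equation (2.1) gives $\|L_\sigma\|\le\kappa/(1-\kappa)$ for $\sigma\le T_0$, so $c_{T_0}\le1/(1-\kappa)$. Insert this in (2.2) with $T=T_0$. ∎

**Remark 2.3.** The proof of Theorem 2.1 uses the measure $\frac\sigma\tau\mu_\tau(d\sigma)\,d\tau$, whose form is borrowed from Kendall's identity for first passage times (see [BKKK14]). By (2.4) below, for large $\operatorname{Re}\zeta$,
$$\int_0^\infty e^{-\zeta\sigma}\hat L_\sigma(z)\,d\sigma=\partial_\zeta\log\frac{\varphi(\zeta)-\varphi(z)}{\zeta-z}.$$
The logarithm is the Grunsky kernel from the theory of univalent functions. This explains why the growth of $L_\sigma$ is governed by injectivity of $\varphi$.

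*Proof of Theorem 2.1.* *Step 1. A scalar identity.* For $\operatorname{Re}z\ge0$ let $n_z(\sigma)$ and $\Lambda_z(\sigma)$ be the values at $z$ of the Laplace transforms of $n(\sigma)$ and $\Lambda(\sigma)$. Fubini's theorem gives
$$1+\int_0^\infty e^{-\lambda\sigma}n_z(\sigma)\,d\sigma=\frac{\varphi(z+\lambda)-\varphi(z)}{\lambda}\qquad(\operatorname{Re}\lambda>0).\tag{2.3}$$
By (2.1), the Laplace transform of $\Lambda_z$ is the logarithmic derivative of (2.3). Hence, for large $\operatorname{Re}\lambda$,
$$\int_0^\infty e^{-\lambda\sigma}\big(1+\Lambda_z(\sigma)\big)\,d\sigma=\frac{\varphi'(z+\lambda)}{\varphi(z+\lambda)-\varphi(z)}.\tag{2.4}$$

Define $\Pi(d\sigma,d\tau)=\frac\sigma\tau\,\mu_\tau(d\sigma)\,d\tau$ on $(0,\infty)^2$. It is carried by $\{\tau\le\sigma\}$. The measure $\frac\sigma\tau\mu_\tau(d\sigma)$ has Laplace transform $\varphi'e^{-\tau\varphi}$, so for real $z\ge0$ and $\lambda>0$,
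$$\iint e^{-\lambda\sigma}e^{-z\sigma+\tau\varphi(z)}\,d\Pi=\int_0^\infty\varphi'(z+\lambda)e^{-\tau(\varphi(z+\lambda)-\varphi(z))}\,d\tau .$$
This equals the right side of (2.4). By uniqueness of Laplace transforms,
$$\text{the $\sigma$-marginal of }e^{-z\sigma+\tau\varphi(z)}\,\Pi\text{ is }(1+\Lambda_z(\sigma))\,d\sigma.\tag{2.5}$$

*Step 2. The marginals.* Let $\Pi_T$ be the restriction of $\Pi$ to $\{\tau\le\sigma<T\}$. By (2.5) with $z=0$, its $\sigma$-marginal has a density bounded by $c_T$. Comparing Laplace transforms also shows
$$\tfrac\sigma\tau\mu_\tau(d\sigma)=\big(\delta_0+\rho\,\mu(d\rho)\big)*\mu_\tau.$$
Thus the $\tau$-marginal of $\Pi_T$ has a density bounded by $1+\kappa(T)\le c_T$.

*Step 3. Conclusion.* Let $E\subset(0,T)$ be a Borel set. Integrating $1_E(\sigma)e^{z\sigma-T\varphi(z)}$ against (2.5) gives, for all $z\ge0$,
$$\iint 1_E(\sigma)e^{-(T-\tau)\varphi(z)}\,d\Pi_T=\int_E\Big(e^{-(T-\sigma)z}e^{-T\psi(z)}+\hat L_\sigma(z)e^{-T\varphi(z)}\Big)d\sigma .$$
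Hence the finite measures $\iint1_E(\sigma)\mu_{T-\tau}\,d\Pi_T$ and $\int_E(\delta_{T-\sigma}*\nu_T+L_\sigma*\mu_T)\,d\sigma$ coincide. Integrate $\rho\mapsto CS(\rho)x$ against both. With $y(\tau)=CS^\varphi(T-\tau)x$ this yields
$$\int_Ev(\sigma)\,d\sigma=\iint1_E(\sigma)\,y(\tau)\,d\Pi_T .$$
Passing to total variations gives $\int_E\|v\|\,d\sigma\le\iint1_E(\sigma)\|y(\tau)\|\,d\Pi_T$. Let $h\ge0$ be measurable and $1/r+1/r'=1$. Hölder's inequality for $\Pi_T$ and Step 2 give
$$\int_0^Th\,\|v\|\,d\sigma\le\iint h(\sigma)\|y(\tau)\|\,d\Pi_T\le c_T\|h\|_{L_{r'}(0,T)}\|y\|_{L_r((0,T);Y)}.$$
Take the supremum over $\|h\|_{L_{r'}}\le1$. ∎

## 3 Bernstein Functions Preserving Final State Observability

**Definition 3.1.** A Bernstein function $\varphi$ *preserves observability on Hilbert spaces* (respectively *on Banach spaces*) if (SUB) holds for every exponentially stable $C_0$-semigroup $S$ on a Hilbert (respectively Banach) space $X$, every Banach space $Y$ and every $C\in\mathcal L(X,Y)$.

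Every $C_0$-semigroup becomes exponentially stable after multiplication by a suitable $e^{-\omega t}$, and this does not affect its observability.

**Theorem 3.2.** *A Bernstein function $\varphi$ preserves observability on Hilbert spaces if and only if $b>0$ and $\varphi$ is injective on $\mathbb C_+$.*

For $z_1,z_2\in\mathbb C_+$ define
$$m_{z_1,z_2}=b(z_1-z_2)\delta_0+(e^{-z_2\rho}-e^{-z_1\rho})\,\mu(d\rho)\in\mathcal M .$$
Its Laplace transform is $z\mapsto\varphi(z+z_1)-\varphi(z+z_2)$. So the following condition implies injectivity:
$$m_{z_1,z_2}\text{ is invertible in }\mathcal M\text{ for all distinct }z_1,z_2\in\mathbb C_+.\tag{INV}$$

**Theorem 3.3.** *Let $\varphi$ be a Bernstein function.*

*(a) If $b>0$ and (INV) holds, then $\varphi$ preserves observability on Banach spaces. If $\mu$ is finite, the converse holds too.*

*(b) If $\mu$ has no singular continuous part, then $\varphi$ preserves observability on Banach spaces if and only if $b>0$ and $\varphi$ is injective on $\mathbb C_+$.*

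*(c) There is a Bernstein function which preserves observability on Hilbert spaces but not on Banach spaces.*

**Remark 3.4.** Part (c) is an instance of the Wiener–Pitt phenomenon. Its proof adapts the classical use of independent perfect sets, see [Rud62, Chapter 5]. For infinite Lévy measures with a singular continuous part, we do not know whether (INV) is necessary.

The proofs need a uniform version of injectivity.

**Lemma 3.5.** *Let $\varphi$ be normalised and injective on $\mathbb C_+$, and let $\varepsilon>0$. There is $c>0$ such that $|\varphi(\zeta)-\varphi(z)|\ge c|\zeta-z|$ whenever $\operatorname{Re}z,\operatorname{Re}\zeta\ge\varepsilon$.*

*Proof.* For $\operatorname{Re}z,\operatorname{Re}\zeta\ge p\ge0$ we have
$$|\psi(\zeta)-\psi(z)|\le\int e^{-p\rho}\min\{2,|\zeta-z|\rho\}\,\mu(d\rho).\tag{3.1}$$
By dominated convergence there is $R$ such that the right side is at most $|\zeta-z|/2$ if $|\zeta-z|\ge R$ or $p\ge R$. So if the claim fails, there are $z_k\ne\zeta_k$ with real parts in $[\varepsilon,2R]$ and $|\zeta_k-z_k|\le R$ along which the difference quotients of $\varphi$ tend to $0$.

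Put $y_k=\operatorname{Im}z_k$ and $\varphi_k(w)=\varphi(w+iy_k)-\varphi(iy_k)$. By (3.1) these functions are locally uniformly bounded, and $|\varphi_k(w)|\ge|w|/2$ for $|w|\ge R$. Along a subsequence they converge locally uniformly on $\mathbb C_+$ to a non-constant function $\Phi$, which is injective by Hurwitz's theorem. We may also assume $z_k-iy_k\to w_1$ and $\zeta_k-iy_k\to w_2$. The difference quotients then converge to that of $\Phi$ at $w_1,w_2$, or to $\Phi'(w_1)$ if $w_1=w_2$. Neither limit is zero, a contradiction. ∎

*Proof of Theorem 3.2.* *Step 1. Necessity.* Suppose $\varphi(z_1)=\varphi(z_2)$ with $z_1\ne z_2$. On $\mathbb C^2$ take $S(t)=\operatorname{diag}(e^{-z_1t},e^{-z_2t})$ and $Cx=x_1+x_2$. This pair is observable, whereas $CS^\varphi(t)(1,-1)=0$ for all $t$.

Suppose $b=0$, so that $\varphi(k)=o(k)$. On $X=Y=\ell_2(\mathbb N)$ take
$$S(t)e_k=e^{-kt}e_k,\qquad Ce_k=\gamma_ke_k,\qquad\gamma_k=\exp\big(-\sqrt{k(1+\varphi(k))}\,\big)\qquad(k\ge1).$$
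For $t\le T/2$ we have $\|S(T)x\|\le\sup_k(e^{-kT/2}/\gamma_k)\,\|CS(t)x\|$, and the supremum is finite. So $(S,C)$ is observable in every time. Observability of $(S^\varphi,C)$ in time $T$ would give $e^{-T\varphi(k)}\le KT^{1/r}\gamma_k$, which fails for large $k$.

*Step 2. A scalar bound.* Now let $\varphi$ be normalised and injective on $\mathbb C_+$. Let $X$ be a Hilbert space, $\|S(t)\|\le Me^{-\omega t}$ with $\omega>0$, and $\varepsilon=\omega/3$. For $\operatorname{Re}z=\varepsilon$ put
$$g(\sigma)=e^{-\varepsilon\sigma}\Lambda_z(\sigma),\qquad k(\sigma)=e^{-\varepsilon\sigma}n_z(\sigma),\qquad k_0(\sigma)=e^{-\varepsilon\sigma}\|n(\sigma)\|.$$
Then $g+k\star g=-\sigma k$ and $|k|\le k_0$. Moreover $k_0\in L_1$ and $\sigma k_0\in L_2\cap L_\infty$.

By (2.3) and Lemma 3.5, $|1+\hat k|\ge c>0$ on $\mathbb C_+$, uniformly in $z$. Hence $\hat g$ extends to the function $-\widehat{\sigma k}/(1+\hat k)$ in the Hardy space $H^2(\mathbb C_+)$. The Paley–Wiener theorem gives $\|g\|_2\le c^{-1}\|\sigma k_0\|_2$.

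Choose $\delta>0$ with $\int_0^\delta k_0\le\frac12$. Splitting the convolution at $\delta$, we get
$$|g(\sigma)|\le\|\sigma k_0\|_\infty+\tfrac12\sup_{[0,\sigma]}|g|+\|k_0\|_{L_2(\delta,\infty)}\|g\|_2 .$$
Since $g$ is locally bounded, it follows that $|g|\le c'$ with $c'$ independent of $z$. As $\hat L_\sigma(z)=e^{z\sigma}\Lambda_z(\sigma)$,
$$\sup_{\operatorname{Re}z=\varepsilon}|\hat L_\sigma(z)|\le c'e^{2\varepsilon\sigma}.\tag{3.2}$$

*Step 3. An operator bound.* We use an estimate of Zwart [Zwa12] (see also [HR13]) and include its short proof. Let $\eta\in\mathcal M$ and $x\in X$. Put $u(t)=e^{\varepsilon t}S(t)x$ for $t\ge0$, $u(t)=0$ for $t<0$, and $w(t)=\int u(t+\rho)e^{-\varepsilon\rho}\,\eta(d\rho)$. For $t\in[0,1]$ we have $w(t)=e^{\varepsilon t}S(t)\eta[S]x$, so $\|S(1)\eta[S]x\|\le M\|w(t)\|$. Plancherel's theorem in $L_2(\mathbb R;X)$ gives
$$\|S(1)\eta[S]x\|\le M\|w\|_2\le M\sup_{\operatorname{Re}z=\varepsilon}|\hat\eta(z)|\,\|u\|_2\le\frac{M^2\|x\|}{\sqrt{2(\omega-\varepsilon)}}\sup_{\operatorname{Re}z=\varepsilon}|\hat\eta(z)|.$$
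Take $\eta=L_\sigma$. By (3.2), Corollary 2.2(b) applies with $\alpha=2\varepsilon<\omega$. ∎

*Proof of Theorem 3.3.* The map $z\mapsto m_{z,1}$ is holomorphic from $\mathbb C_+$ to $\mathcal M$, with derivative
$$m'_z=b\delta_0+\rho e^{-z\rho}\mu(d\rho),$$
and $m_{z_1,z_2}=m_{z_1,1}-m_{z_2,1}$. If (INV) holds, then $z\mapsto\chi(m_{z,1})$ is injective for every character $\chi$ of $\mathcal M$, so its derivative has no zeros. Therefore
$$\text{(INV) implies that }m'_z\text{ is invertible for all }z\in\mathbb C_+.\tag{3.3}$$

*(a) Sufficiency.* Let $\varphi$ be normalised, $\|S(t)\|\le Me^{-\omega t}$ and $\varepsilon=\omega/2$. Multiplication of measures by $e^{-\varepsilon\rho}$ is a contractive homomorphism of $\mathcal M$. Let $N(\sigma)$ and $\Lambda^\varepsilon(\sigma)$ be the images of $n(\sigma)$ and $\Lambda(\sigma)$ under it. Then $\Lambda^\varepsilon+N\star\Lambda^\varepsilon=-\sigma N$. Both $\int_0^\infty\|N(\sigma)\|\,d\sigma$ and $\sup_\sigma\sigma\|N(\sigma)\|$ are at most $\int\rho e^{-\varepsilon\rho}\mu(d\rho)<\infty$. For $\operatorname{Re}\lambda\ge0$ the measure
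$$\delta_0+\int_0^\infty e^{-\lambda\sigma}N(\sigma)\,d\sigma=\begin{cases}m_{\varepsilon+\lambda,\varepsilon}/\lambda,&\lambda\ne0,\\ m'_\varepsilon,&\lambda=0,\end{cases}$$
is invertible by (INV) and (3.3).

Characters of a projective tensor product of commutative Banach algebras are products of characters [Kan09, Section 2.11]. So those of $L_1((0,\infty);\mathcal M)=L_1(0,\infty)\hat\otimes\mathcal M$ are the maps $F\mapsto\chi\big(\int e^{-\lambda\sigma}F(\sigma)\,d\sigma\big)$ with $\operatorname{Re}\lambda\ge0$. Consequently $1+N$ has an inverse $1+Q$ in the unitisation, with $Q\in L_1((0,\infty);\mathcal M)$. Thus $\Lambda^\varepsilon=-\sigma N-Q\star(\sigma N)$ is essentially bounded. Since
$$\|L_\sigma[S]\|\le M\int e^{-\varepsilon\rho}\,|L_\sigma|(d\rho)=Me^{\varepsilon\sigma}\|\Lambda^\varepsilon(\sigma)\|,$$
Corollary 2.2(b) applies.

*(a) Necessity.* Let $\mu$ be finite and let $\varphi$ preserve observability on Banach spaces. Theorem 3.2 gives $b>0$, and we normalise $\varphi$. Suppose that $m=m_{z_1,z_2}$ is not invertible for some $z_1\ne z_2$.

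Let $Z$ be the space of continuous functions on $[0,\infty)$ vanishing at infinity, and let $V(t)g=g(\cdot+t)$. The adjoint of $m[V]$ is convolution with $m$ on $Z'=\mathcal M$, which is not surjective. So there are $g_k\in Z$ with $\|g_k\|=1$ and $m[V]g_k\to0$.

On $X=Z\times Z$, with $Y=Z$, define
$$S(t)(f_1,f_2)=\big(e^{-z_1t}V(t)f_1,\ e^{-z_2t}V(t)f_2\big),\qquad C(f_1,f_2)=f_1+f_2 .$$
Given $T>0$, choose bounded functions $h_j$ with $\int_0^Th_j(t)e^{-z_lt}\,dt=\delta_{jl}$. Then
$$V(T)f_j=\int_0^Th_j(t)V(T-t)CS(t)(f_1,f_2)\,dt,$$
so $(S,C)$ is observable in every time.

The $j$-th component of $S^\varphi(t)$ is $V(t)e^{-tG_j}$, where $G_j=(z_j+\|\mu\|)I-(e^{-z_j\rho}\mu)[V]$. All these operators commute, and $G_1-G_2=m[V]$. Hence
$$CS^\varphi(t)(g_k,-g_k)=V(t)e^{-tG_2}\big(e^{-t\,m[V]}-I\big)g_k\to0$$
locally uniformly in $t$. Since $(S^\varphi,C)$ is observable, $V(T)g_k\to0$ for some $T$.

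Write $m=(z_1-z_2)\delta_0+m_0$ and choose $\delta>0$ with $|m_0|([0,\delta])\le|z_1-z_2|/2$. Then
$$\tfrac12|z_1-z_2|\,\|g\|\le\|m[V]g\|+\|m_0\|\,\|V(\delta)g\|\qquad(g\in Z).$$
Apply this to $g=V(j\delta)g_k$. Downward induction on $j$, starting from some $j\ge T/\delta$, gives $g_k\to0$, a contradiction.

*(b)* Necessity follows from Theorem 3.2. For sufficiency we use the Wiener–Pitt theorem on the half-line [HP57, Theorem 4.18.6]: a measure in $\mathcal M$ without singular continuous part is invertible if its Laplace transform is bounded away from zero on $\overline{\mathbb C_+}$. By Lemma 3.5 this applies to each $m_{z_1,z_2}$ with $z_1\neq z_2$. So (INV) holds, and (a) applies.

*(c)* Let $P\subset[1,2]$ be a perfect set which is linearly independent over $\mathbb Q$, and let $\beta$ be a non-atomic probability measure on $P$; see [Rud62, Chapter 5]. Let $\beta_2$ be the image of $\beta$ under $\rho\mapsto2\rho$, and put $\eta=(\beta+\beta_2)/2$. Define $\varphi$ by $a=0$, $b=3/4$ and $\mu(d\rho)=\eta(d\rho)/\rho$. Since $\operatorname{Re}(w+w^2)\ge-9/8$ for $|w|\le1$,
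$$\operatorname{Re}\varphi'(z)=\frac34+\frac12\int\operatorname{Re}\big(e^{-z\rho}+e^{-2z\rho}\big)\,\beta(d\rho)\ge\frac3{16}\qquad(z\in\mathbb C_+).$$
Integration along segments shows that $\varphi$ is injective. By Theorem 3.2 it preserves observability on Hilbert spaces.

Choose $z>0$ such that $\vartheta=\frac43e^{-z\rho}\eta(d\rho)$ is a probability measure. As $\beta$ has no atoms, $\vartheta^{*j}$ is carried by the set of sums $l_1\rho_1+\dots+l_j\rho_j$ with $l_i\in\{1,2\}$ and distinct $\rho_i\in P$. By independence these sets are disjoint for different $j$. So $p_k=\sum_{j=0}^{k-1}(-1)^j\vartheta^{*j}$ has norm $k$, while $\|(\delta_0+\vartheta)*p_k\|\le2$. Hence $m'_z=\frac34(\delta_0+\vartheta)$ is not invertible, and (INV) fails by (3.3). Since $\mu$ is finite, (a) completes the proof. ∎

## 4 The Observation Time of Subordinated Semigroups

The times produced in Section 3 depend on the observability constant and on the decay rate of $S$. For absolutely continuous Lévy measures both dependences can be removed.

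**Theorem 4.1.** *Let $S$ be a bounded $C_0$-semigroup on a Banach space $X$ with generator $-A$, and let $C\in\mathcal L(X,Y)$. Let $\varphi$ be a Bernstein function with $b>0$ and absolutely continuous Lévy measure. Assume that*

*(i) $\varphi$ is injective on $\operatorname{spec}(A)$;*

*(ii) each point of $\operatorname{spec}(A)$ has a neighbourhood $\Omega\subset\mathbb C$ such that $\varphi$ is injective on $\Omega\cap\mathbb C_+$.*

*If $(S,C)$ is observable in time $T$, then $(S^\varphi,C)$ is observable in every time $T'>T/b$.*

**Corollary 4.2.** *For a Bernstein function $\varphi$ with absolutely continuous Lévy measure, the following are equivalent.*

*(a) (SUB) holds for all bounded $C_0$-semigroups on Banach spaces and all bounded $C$.*

*(b) $b>0$ and $\varphi$ is injective on $\overline{\mathbb C_+}$.*

*In this case, observability of $(S,C)$ in time $T$ implies that of $(S^\varphi,C)$ in every time $T'>T/b$. Every complete Bernstein function with $b>0$ has these properties.*

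*Proof.* The examples in Step 1 of the proof of Theorem 3.2, now with $z_1,z_2\in\overline{\mathbb C_+}$, show that (a) implies (b). Theorem 4.1 gives the converse and the time.

A complete Bernstein function has an absolutely continuous Lévy measure, and $\psi(z)=\int_{(0,\infty)}\frac z{z+s}\,\beta(ds)$ for a positive measure $\beta$ [SSV12, Chapter 6]. We may assume $\beta\ne0$. For distinct $z,w\in\overline{\mathbb C_+}$,
$$\frac{\varphi(z)-\varphi(w)}{z-w}=b+\int\frac{s}{(z+s)(w+s)}\,\beta(ds).$$
If $\operatorname{Im}z\operatorname{Im}w\le0$, the integrand has positive real part. Otherwise its imaginary part is non-zero and of constant sign. In both cases the quotient is not zero. ∎

The proof of Theorem 4.1 rests on two lemmas. Both use the Banach space $X^\#=\ell_\infty(X)/c_0(X)$, with norm $\|[x_k]\|=\limsup_k\|x_k\|$. Bounded operators on $X$ act on $X^\#$ coordinatewise with the same norm, and we denote them by the same letters.

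The first lemma follows the compactness–uniqueness argument of Bardos, Lebeau and Rauch [BLR92]. Abstract versions with a compact remainder are due to Duprez and Olive [DO18] and, for null-controllability, to Olive [Oli26]. Our remainder need not be compact.

**Lemma 4.3.** *Let $U$ be a bounded $C_0$-semigroup on $X$ with generator $-B$, and put $J_t=\frac1t\int_0^tU(s)\,ds$. Assume that for some $T,\delta,c>0$,*
$$\forall x\in X:\quad\|U(T)x\|\le c\big(\|CU(\cdot)x\|_{L_r((0,T);Y)}+\|J_\delta U(T)x\|\big),\tag{4.1}$$
*and that for each $\lambda\in\mathbb C$ there is $c_\lambda$ with*
$$\forall x\in\operatorname{dom}(B):\quad\|x\|\le c_\lambda\big(\|(B-\lambda)x\|+\|Cx\|\big).\tag{4.2}$$
*Then $(U,C)$ is observable in every time $T'>T$.*

*Proof.* Let $\mathcal N\subset X^\#$ be the subspace of classes of bounded sequences $(U(T)x_k)$ such that $\|CU(\cdot)x_k\|_{L_r((0,T'');Y)}\to0$ for some $T''>T$. If the claim fails, then $\mathcal N\ne\{0\}$: take a sequence violating (OBS) at time $T'$ and normalise it by $\|U(T)x_k\|=1$.

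By (4.1), $\|w\|\le c\|J_\delta w\|$ on $\mathcal N$. Fix $w\in\mathcal N$. For small $t>0$ we have $U(t)w\in\mathcal N$, and $CJ_tw=0$ in $Y^\#$. Put $D_t=(I-U(t))/t=BJ_t$, so that $J_\delta D_t=D_\delta J_t$. With $c_1=c\|D_\delta\|$ we obtain, for small $s,t>0$,
$$\|D_tw\|\le c_1\|J_tw\|,\qquad\|D_tw-D_sw\|\le c_1\|J_tw-J_sw\|.$$
The first inequality gives $\|U(t)w-w\|=O(t)$. Fatou's lemma for bounded sequences then yields
$$\|J_tw-w\|\le\frac1t\int_0^t\|U(s)w-w\|\,ds\to0\qquad(t\to0).$$
By the second inequality, $Gw:=\lim_{t\to0}D_tw$ exists in $\overline{\mathcal N}$, and $\|Gw\|\le c_1\|w\|$. So $G$ extends to a bounded operator on $\overline{\mathcal N}$.

Applying (4.2) to the coordinates of $J_tw$ gives $\|J_tw\|\le c_\lambda\|D_tw-\lambda J_tw\|$. Letting $t\to0$, we find $\|w\|\le c_\lambda\|(G-\lambda)w\|$ on $\mathcal N$, hence on $\overline{\mathcal N}$, for every $\lambda$. But a bounded operator on a non-zero complex Banach space has an approximate eigenvalue. ∎

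**Lemma 4.4.** *Let $\varphi$ be normalised and satisfy (i) and (ii) of Theorem 4.1. If $(S,C)$ is observable, then $B=\varphi(A)$ satisfies (4.2).*

*Proof.* By Phillips' theorem [SSV12, Theorem 13.6], $\operatorname{dom}(A)$ is a core for $B$, and
$$Bx=Ax+\int(x-S(\rho)x)\,\mu(d\rho)\qquad(x\in\operatorname{dom}(A)).\tag{4.3}$$
The integral has $A$-bound zero, so $\operatorname{dom}(B)=\operatorname{dom}(A)$. Suppose that $\|x_k\|=1$, $(B-\lambda)x_k\to0$ and $Cx_k\to0$. Then $\operatorname{Re}\lambda\ge0$.

*Step 1. Reduction to a bounded generator.* Put $R=(1+\lambda)(I+B)^{-1}$ and $\mathcal E=\{w\in X^\#:Rw=w\}$. This closed subspace contains $[x_k]\ne0$ and is invariant under all operators commuting with $R$. Since $AR$ is bounded, $t\mapsto S(t)R$ is Lipschitz in operator norm, and $(I-S(t))R^2/t\to AR^2$ in operator norm. Thus $S(t)|_{\mathcal E}=e^{-tA_0}$ with the bounded operator $A_0=AR^2|_{\mathcal E}$. Resolvents of $A$ restrict to resolvents of $A_0$, so $\operatorname{spec}(A_0)\subset\operatorname{spec}(A)$.

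After multiplication by $R^2$, the integral in (4.3) converges in operator norm. Also $BR^2=\lambda I$ on $\mathcal E$. Hence
$$\lambda I=A_0+\int(I-e^{-\rho A_0})\,\mu(d\rho)\quad\text{on }\mathcal E.\tag{4.4}$$
Applying the characters of a maximal commutative algebra containing $A_0$ shows that $\varphi=\lambda$ on $\operatorname{spec}(A_0)$. By (i), $\operatorname{spec}(A_0)$ is a single point $z_0$.

*Step 2. We show that $Q:=A_0-z_0$ vanishes.* For $\zeta\in\mathbb C_+$, (4.4) gives $(\lambda-\varphi(\zeta))I=(A_0-\zeta)W(\zeta)$, where
$$W(\zeta)=I+\int\!\!\int_0^\rho e^{-\zeta\sigma}e^{-(\rho-\sigma)A_0}\,d\sigma\,\mu(d\rho),\qquad\|W(\zeta)\|\le1+M\frac{\psi(\operatorname{Re}\zeta)}{\operatorname{Re}\zeta}.$$
If $\operatorname{Re}z_0>0$, then $\varphi'(z_0)\ne0$ by (ii). The resolvent of $A_0$ therefore has a simple pole at $z_0$, and $Q=0$.

Let $\operatorname{Re}z_0=0$. By (ii) there is $d>0$ such that $\varphi-\lambda$ is injective and has no zeros on $\mathbb C_+\cap\{|\zeta-z_0|<4d\}$. Let $\zeta=z_0+p+iq$ with $0<p\le d$ and $|q|\le d$. Koebe's quarter theorem on the disc of radius $p$ about $\zeta$ gives $|\varphi(\zeta)-\lambda|\ge p|\varphi'(\zeta)|/4$. Thus $\big|\partial_p\log|\varphi(\zeta)-\lambda|\big|\le4/p$. Integrating from $p$ to $d$ yields $|\varphi(\zeta)-\lambda|\ge cp^4$, with $c>0$ independent of $q$.

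Combine this with the bound on $W$, and with $\|(A_0-\zeta)^{-1}\|\le M/|\operatorname{Re}\zeta|$ for $\operatorname{Re}\zeta<0$. We obtain
$$\|(\xi-Q)^{-1}\|\le c'|\operatorname{Re}\xi|^{-5}\qquad(|\xi|\le d,\ \operatorname{Re}\xi\ne0).$$
On the circle $|\xi|=s\le d$ we have $|\xi^2+s^2|=2s|\operatorname{Re}\xi|$. Cauchy's formula gives
$$\|(Q^2+s^2)^5\|=\Big\|\frac1{2\pi i}\oint_{|\xi|=s}(\xi^2+s^2)^5(\xi-Q)^{-1}\,d\xi\Big\|\le32c's^6 .$$
Letting $s\to0$ shows $Q^{10}=0$. Then $e^{-tQ}$ is a polynomial in $t$ which is bounded for $t\ge0$, so $Q=0$.

*Step 3. Conclusion.* By Step 2, $S(t)x_k-e^{-z_0t}x_k\to0$ for each $t\ge0$. The convergence is locally uniform, because $Rx_k-x_k\to0$ and $S(\cdot)R$ is Lipschitz. Hence, for every $T$, $CS(\cdot)x_k\to0$ uniformly on $[0,T]$, while $\|S(T)x_k\|\to e^{-T\operatorname{Re}z_0}>0$. This contradicts the observability of $(S,C)$. ∎

*Proof of Theorem 4.1.* We may assume that $\varphi$ is normalised. By Lemmas 4.3 and 4.4, it suffices to prove (4.1) for $U=S^\varphi$.

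As $\mu$ is absolutely continuous, $\sigma\mapsto\sigma n(\sigma)$ is continuous from $[0,\infty)$ to $L_1(0,\infty)\subset\mathcal M$, with value $0$ at $0$. By the Neumann series, the same is true of $\Lambda$. So $\Lambda([0,T])$ is compact in $L_1$.

We have $J_\delta=j_\delta[S]$, where the probability measures $j_\delta=\frac1\delta\int_0^\delta\mu_t\,dt$ converge weakly to the unit mass at $0$. Hence $g*j_\delta\to g$ uniformly for $g$ in compact subsets of $L_1$, and
$$\sup_{\sigma\le T}\|L_\sigma[S](I-J_\delta)\|\le M\sup_{\sigma\le T}\|\Lambda(\sigma)-\Lambda(\sigma)*j_\delta\|\to0\qquad(\delta\to0).$$
Use (2.2) with $T_0=T$, so that $w=S^\varphi(T)x$, and split $w=(I-J_\delta)w+J_\delta w$ in its last term. For small $\delta$ the first part is absorbed by the left side. What remains is (4.1). ∎

The first two examples below show the limits of Theorem 4.1, and the other two are applications.

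**Example 4.5 (The threshold $T/b$ is optimal).** On $\ell_2(\mathbb N)$ let $S(t)e_k=e^{-kt}e_k$ and $C=S(1)$. This pair is observable in every time $T>1$. Observability of $(S^\varphi,C)$ in time $T'$ requires $e^{-T'\varphi(k)}=O(e^{-k})$. Since $\varphi(k)/k\to b$, this forces $T'\ge1/b$.

**Example 4.6 (Absolute continuity cannot be omitted).** Let $r=2$ and $\varphi(z)=z+1-e^{-z}$, so that $\mu=\delta_1$. Since $\operatorname{Re}\varphi'>0$ on $\mathbb C_+$, $\varphi$ is injective there. Put $\gamma=\varphi(2)-\varphi(1)>1$. On $X=L_2(\mathbb R/\mathbb Z)^2$, with $Y=L_2(0,1)$, define
$$S(t)(f,g)=\big(e^{-t}f(\cdot-t),\,e^{-2t}g(\cdot-t)\big),\qquad C(f,g)(\xi)=f(\xi)-e^{\gamma\xi}g(\xi).$$

Let $T\le1$ and $\xi\in[0,1)$. On a subinterval of $(0,T)$ of length $T/2$, the output at the point $\xi+t$ modulo $1$ equals $e^{-t}\big(f(\xi)-d\,e^{(\gamma-1)t}g(\xi)\big)$, with a constant $d\in[e^{-\gamma},e^\gamma]$. Since $\gamma\ne1$, its squared integral is at least $c(T)(|f(\xi)|^2+|g(\xi)|^2)$ with $c(T)>0$. Integrating over $\xi$ shows that $(S,C)$ is observable in every time.

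On the other hand, $S^\varphi(t)(f,g)=\big(e^{-t\varphi(1)}f(\cdot-t),\,e^{-t\varphi(2)}g(\cdot-t)\big)$. For $T<1$ take $g\ne0$ supported in $(0,1-T)$, and $f(\xi)=e^{\gamma\xi}g(\xi)$. The output then vanishes on $[0,T]$. Thus $(S^\varphi,C)$ is observable by Theorem 3.2, but in no time $T<1$.

**Example 4.7 (Lévy semigroups with weak dissipation).** Let $r=p\in[1,\infty)$, $v\in\mathbb R^d$, and $S(t)f=f(\cdot-tv)$ on $L_p(\mathbb R^d)$. Let $Cf=f|_E$, where $E$ is measurable and
$$\operatorname*{ess\,inf}_{x\in\mathbb R^d}\int_0^T1_E(x+tv)\,dt>0 .$$
Fubini's theorem gives (OBS) in time $T$. For $\theta>0$ and $s\in(0,1)$, the function $z+\theta z^s$ is a complete Bernstein function. By Corollary 4.2, the Lévy semigroup with symbol $iv\cdot\xi+\theta(iv\cdot\xi)^s$ is observable from $E$ in every time $T'>T$. The real part of this symbol is $O(|\xi|^s)$, so the integrability condition of [GMS22, Theorem 4.12] fails.

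**Example 4.8 (A positive minimal time).** Let $r=2$ and $A=-\partial_x^2-x^2\partial_y^2$ in $L_2((-1,1)\times(0,1))$ with Dirichlet conditions, observed on $\{|x|>\ell\}$ with $0<\ell<1$. The minimal observation time is $\ell^2/2$ [BMM15]. By Corollary 4.2, the semigroups generated by $-(A+\theta A^s)$ and $-(A+\theta\log(I+A))$ are observable from this set in every time $T>\ell^2/2$, for all $\theta>0$ and $s\in(0,1)$.

## References

[BKKK14] J. Burridge, A. Kuznetsov, M. Kwaśnicki and A. E. Kyprianou. New families of subordinators with explicit transition probability semigroup. arXiv:1402.1062, 2014.

[BLR92] C. Bardos, G. Lebeau and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.*, 30:1024–1065, 1992.

[BMM15] K. Beauchard, L. Miller and M. Morancey. 2D Grushin-type equations: minimal time and null controllable data. *J. Differential Equations*, 259:5813–5845, 2015.

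[DM12] T. Duyckaerts and L. Miller. Resolvent conditions for the control of parabolic equations. *J. Funct. Anal.*, 263:3641–3673, 2012.

[DO18] M. Duprez and G. Olive. Compact perturbations of controlled systems. *Math. Control Relat. Fields*, 8:397–410, 2018.

[DR77] S. Dolecki and D. L. Russell. A general theory of observation and control. *SIAM J. Control Optim.*, 15:185–220, 1977.

[GMS22] D. Gallaun, J. Meichsner and C. Seifert. Final state observability in Banach spaces with applications to subordination and semigroups induced by Lévy processes. arXiv:2202.05835, 2022.

[GT15] A. Gomilko and Yu. Tomilov. On subordination of holomorphic semigroups. *Adv. Math.*, 283:155–194, 2015.

[HP57] E. Hille and R. S. Phillips. *Functional Analysis and Semi-Groups.* American Mathematical Society, 1957.

[HR13] M. Haase and J. Rozendaal. Functional calculus for semigroup generators via transference. *J. Funct. Anal.*, 265:3345–3368, 2013.

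[Kan09] E. Kaniuth. *A Course in Commutative Banach Algebras.* Springer, 2009.

[KHN63] R. E. Kalman, Y. C. Ho and K. S. Narendra. Controllability of linear dynamical systems. *Contrib. Differential Equations*, 1:189–213, 1963.

[Koe20] A. Koenig. Lack of null-controllability for the fractional heat equation and related equations. *SIAM J. Control Optim.*, 58:3130–3160, 2020.

[Mil12] L. Miller. Resolvent conditions for the control of unitary groups and their approximations. *J. Spectr. Theory*, 2:1–55, 2012.

[MZ06] S. Micu and E. Zuazua. On the controllability of a fractional order parabolic equation. *SIAM J. Control Optim.*, 44:1950–1972, 2006.

[Oli26] G. Olive. Compactness-uniqueness method for null controllability. arXiv:2611.14790, 2026.

[Phi52] R. S. Phillips. On the generation of semigroups of linear operators. *Pacific J. Math.*, 2:343–369, 1952.

[Rud62] W. Rudin. *Fourier Analysis on Groups.* Interscience, 1962.

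[SSV12] R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications.* de Gruyter, 2nd edition, 2012.

[Zwa12] H. Zwart. Toeplitz operators and $H_\infty$ calculus. *J. Funct. Anal.*, 263:167–182, 2012.
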